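# Calls and Rounds in Deterministic Reductions to Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification with a label graph, a mistake costs the graph distance between the predicted and the true label. When the graph is a tree, consistent convex algorithms are known. We ask how well an arbitrary graph on $n$ labels can be handled by a deterministic reduction that uses such an algorithm as a black box and must work for every distribution. The reduction makes $k_1,\dots,k_r$ calls in $r$ adaptive rounds, on trees of any size, and may relabel and reweight examples. For every fixed schedule of calls, we show that the best worst-case factor of approximation to the Bayes risk is $n^{1/K}$, up to a factor $O(\log n)$, where
$$K=(k_1+1)\cdots(k_{r-1}+1)\,k_r .$$
Thus the exponent is $1/k$ for $k$ parallel calls and $1/2^{k-1}$ for $k$ sequential calls. This gain from adaptivity ends once the factor is about logarithmic. On expanders, every such reduction with $k$ calls loses a factor $\Omega(\log n/\log(k\log n))$, and for $\ln^2 n\le k\le n$ a single round matches this bound.

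## 1. Introduction

Class labels often come with a notion of distance. Topics lie in a taxonomy, locations on a road network, and orientations on a circle or a projective space. If the distance is that of a tree, the problem is known as *hierarchical classification*. Ramaswamy, Tewari & Agarwal (2015) showed that its Bayes classifier follows the subtrees of conditional probability above $\frac12$, whatever the edge lengths. From this they derived a consistent algorithm, OvA-Cascade, and they proposed general label graphs as a direction for future work.

The most direct extension is to run their algorithm on a few well-chosen hierarchies and combine the predictions. Later runs may depend on earlier predictions, as in the filter tree of Beygelzimer et al. (2009). We determine how far this approach can go.

The closest earlier work concerns covering a metric by $k$ trees. If every point needs one tree that preserves all its distances, the best distortion is $n^{1/k}$ up to logarithms (Mendel & Naor, 2007; Bartal et al., 2022). If each pair may choose its own tree, Chen et al. (2026a) proved a topological lower bound of order $n^{1/2^{k-1}}$, and the true exponent is now known to be $\Theta(1/k^2)$ (Chen et al., 2026b; Petruschka et al., 2026). Deterministic approximation of medians has also been studied with the distribution known and the distances queried (Chang, 2015).

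These lower bounds do not apply to reductions. Since the Bayes classifier ignores edge lengths, a useful hierarchy need not preserve any distance. Indeed, $n-1$ weighted calls on two-node trees find the Bayes prediction for every graph, by a knockout tournament. Our contributions, all for deterministic black-box reductions, are as follows.

- We give a reduction with factor $O(kn^{1/K}\log n)$, where $k$ is the total number of calls. It uses only binary SVMs and OvA-Cascade, without example weights. The one-round case is a short consequence of known tree covers. The gain from further rounds is the new part.
- For every schedule, we construct an unweighted label graph that forces a factor of at least $n^{1/K}/30$, even with arbitrary trees and example weights.
- We show that on expanders $k$ calls force a factor $\Omega(\log n/\log(k\log n))$, in any number of rounds. A constant factor therefore needs polynomially many calls.

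## 2. Preliminaries

Let $\mathcal Y=[n]$ with $n\ge3$. Let $\ell$ be the shortest-path distance of a connected graph on $\mathcal Y$ with positive edge lengths. Every finite metric has this form. For $\mathbf p$ in the probability simplex $\Delta_n$, put
$$L_{\mathbf p}(v)=\sum_y p_y\,\ell(y,v),\qquad L^*_{\mathbf p}=\min_v L_{\mathbf p}(v).$$
If $\mathbf p(x)$ is the conditional distribution of the label $Y$ given the instance $X=x$, then the Bayes risk is $\mathbf E\,L^*_{\mathbf p(X)}$.

A *call* $Q=(H,A)$ consists of a finite rooted tree $H$, with tree-distance loss $\ell^H$, and a nonnegative matrix $A$ indexed by labels and nodes. An example with label $y$ is handed to the hierarchical learner once for each node $w$, with label $w$ and weight $A_{yw}$. This covers importance weights and random relabeling of examples. The conditional risk of a node $z$ is
$$L^Q_{\mathbf p}(z)=\sum_{y,w}p_yA_{yw}\,\ell^H(w,z).$$
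The answer $z$ is *valid* for $\mathbf p$ if it minimizes this risk. A call is *plain* if it sends each label to one node with weight one. Binary classification is a call on a two-node tree. Multiclass classification with reject cost $\frac12$ is a call on a star.

### 2.1. Conventions and Notations

For a node $u$, let $P(u)$ be its parent, $D(u)$ its set of descendants including $u$, and $\mathrm{lev}(u)$ its number of proper ancestors. The *margin* of a non-root node is
$$\sigma_u(\mathbf p)=\sum_y p_y\Big(\sum_{w\in D(u)}A_{yw}-\sum_{w\notin D(u)}A_{yw}\Big).$$
We use Theorem 1 of Ramaswamy et al. (2015), which has an antecedent in Goldman (1971), in the following form. A node $z$ is valid if and only if
$$\sigma_z\ge0\ \text{ (unless $z$ is the root)}\quad\text{and}\quad \sigma_u\le0\ \text{ for every child $u$ of $z$.}\tag{1}$$
We write $\ell(y,C)=\min_{c\in C}\ell(y,c)$, and $\|\cdot\|$ is the maximum norm. Constants in asymptotic notation are absolute unless a schedule is said to be fixed. Full proofs are in the supplementary material.

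## 3. Reductions to Hierarchical Classification

In this section we define the reductions under study and relate them to excess risk bounds.

A *schedule* is a tuple $\mathbf k=(k_1,\dots,k_r)$ of positive integers. Throughout,
$$k=\sum_j k_j,\qquad K=k_r\prod_{j<r}(k_j+1).$$
A *reduction* with this schedule makes $k_j$ calls in round $j$, chosen as a function of the answers in earlier rounds. It then predicts a label $\Upsilon(\tau)$ from the transcript $\tau$ of all answers. It knows $\ell$ and has unlimited computation, but it learns about $\mathbf p$ only through the answers.

A transcript is valid for $\mathbf p$ if all its answers are. The reduction has *factor* $\rho$ if
$$L_{\mathbf p}(\Upsilon(\tau))\le\rho\,L^*_{\mathbf p}\quad\text{for all $\mathbf p\in\Delta_n$ and all $\tau$ valid for $\mathbf p$.}\tag{2}$$
Necessarily $\rho\ge1$, and $\rho=1$ means that the prediction is Bayes optimal.

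In training, the tree used by a later call depends on $x$ through the earlier classifiers. This is still one hierarchical classification problem. One hangs all the possible trees from a common root, and replaces an answer outside the relevant tree by the root of that tree.

Let $\mathbf R_{\mathbf p}(\tau)$ be the sum of the regrets $L^Q_{\mathbf p}(z)-\min L^Q_{\mathbf p}$ over the calls and answers in $\tau$.

**Proposition 1.** *A reduction has factor $\rho$ if and only if there is a finite $\xi$, depending on the reduction and on $\ell$, such that for all distributions and all transcript-valued classifiers $\tau(\cdot)$,*
$$\mathbf E\,\ell\big(Y,\Upsilon(\tau(X))\big)\le\rho\cdot\mathbf E\,L^*_{\mathbf p(X)}+\xi\cdot\mathbf E\,\mathbf R_{\mathbf p(X)}(\tau(X)).$$

A consistent subroutine may return any valid node, and (2) allows for this. Our lower bounds do not depend on that freedom.

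**Proposition 2.** *Fix an order on the nodes of each tree. Suppose a reduction satisfies the inequality in (2) whenever every answer is the first valid node in its order. Then some reduction with the same schedule has factor $\rho$.*

It does matter that one reduction must serve all distributions, as in the usual definition of calibration. Suppose a uniform $U\in(0,1)$ may be drawn *after* $\mathbf p$ is fixed. On the path $1,\dots,n$, give each example weight $1$ at its own label, $1-U$ at node $1$ and $U$ at node $n$. The answer is the $U$-quantile of $\mathbf p$, and so is a sample from $\mathbf p$. Its expected risk is at most $2L^*_{\mathbf p}$ by the triangle inequality, as in Cover & Hart (1967). Our lower bounds apply to each fixed value of $U$, but not to this average.

## 4. Select-Cascade Algorithm

In this section we cover the labels by $K$ tree-like sets. The early rounds discard most of these sets, and the last round runs a hierarchical classifier for each survivor.

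An *ultrametric* is a metric with $d(a,c)\le\max\{d(a,b),d(b,c)\}$. Call a nonempty set $C\subseteq\mathcal Y$ *$\alpha$-ultrametric* if it carries an ultrametric $d_C$ with $\ell\le d_C\le\alpha\ell$. Mendel & Naor (2007) proved that, for $0<\epsilon<1$, every $N$-point metric has a $(128/\epsilon)$-ultrametric subset of size at least $N^{1-\epsilon}$. Repeated extraction, as in their paper and in Bartal et al. (2022), gives the following.

**Lemma 3.** *The labels can be covered by $K$ sets that are $\alpha$-ultrametric with $\alpha=128\,n^{1/K}\ln n$. If $\ln^2n\le K\le n$, one may take $\alpha=256\ln n/\ln K$.*

For such a set $C$, let $\pi(y)$ be a point of $C$ nearest to $y$. Define
$$S(c,s)=\{y\in\mathcal Y:\ \ell(y,C)\le s,\ d_C(\pi(y),c)\le s\},\qquad c\in C,\ s\ge0.$$
By the ultrametric inequality, any two of these sets are nested or disjoint. The distinct ones therefore form a tree $H_C$ under inclusion, with root $\mathcal Y$. The call $Q_C$ sends each label to the smallest node containing it.

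**Algorithm 1: Select-Cascade**

1. Start with the list of $K$ sets from Lemma 3.
2. **For** $j=1,\dots,r-1$:
   - Split the list into $k_j+1$ sublists of equal length, with unions $U_1,\dots,U_{k_j+1}$. Write $U_{>i}=\bigcup_{i'>i}U_{i'}$.
   - For each $i\le k_j$, make the binary call that relabels $y$ as *yes* if $\ell(y,U_i)\le\ell(y,U_{>i})$ and as *no* otherwise.
   - Keep the sublist of the first call answered *yes*. If there is none, keep the last sublist.
3. Make the call $Q_C$ for each of the $k_r$ remaining sets $C$.
4. **Return** a label from the answer with the smallest $\ell$-diameter.

**Theorem 4.** *For every label graph and every schedule, Select-Cascade uses only plain calls and has factor*
$$3+12\alpha\big(2(k-k_r)+1\big),$$
*with $\alpha$ as in Lemma 3. In particular, it has factor $O(k\,n^{1/K}\log n)$.*

**Example 1.** Five calls give the following exponents of $n$. The next section shows that each is optimal for its schedule.

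| Schedule | $(5)$ | $(2,3)$ | $(1,2,2)$ | $(1,1,1,1,1)$ |
|---|---|---|---|---|
| Exponent | $1/5$ | $1/9$ | $1/12$ | $1/16$ |

## 5. Lower Bound for Every Schedule

Before its last round, Select-Cascade obtains only one bit from each call. A call on a large tree can return arbitrarily many bits, so one might expect to do much better. In this section we show that the exponent cannot be improved.

**Theorem 5.** *For every $n\ge3$ and every schedule, there is an unweighted graph on $n$ labels on which every reduction with that schedule has factor at least $n^{1/K}/30$.*

The graph is a discrete projective space. For an integer $m\ge1$, let
$$\Sigma=\{\theta\in\mathbb R^{K+1}:\|\theta\|=2m\}.$$
The labels are the pairs $\pm v$ of integer points of $\Sigma$. Two labels are adjacent if they have representatives at distance one. For $\theta\in\Sigma$, round each coordinate independently to a neighbouring integer, without bias, and let $\mathbf p(\theta)$ be the law of the resulting label. Then $\mathbf p(\theta)$ is continuous in $\theta$, and $\mathbf p(-\theta)=\mathbf p(\theta)$.

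A compact set $Z=-Z\subseteq\Sigma$ has *genus at most $g$* if some continuous odd map $\Sigma\to\mathbb R^g$ has no zero on $Z$. The Borsuk–Ulam theorem says that every continuous odd map $\Sigma\to\mathbb R^K$ has a zero. So the genus of $\Sigma$ exceeds $K$.

Given such a set $Z$, some calls, and a vector $\mathbf z$ of answers to them, put
$$Z_{\mathbf z}=\{\theta\in Z:\ \mathbf z\text{ is valid for }\mathbf p(\theta)\}.$$
This set is again compact and symmetric. The next two lemmas limit what calls can do to the genus.

**Lemma 6.** *Consider $s$ parallel calls. If every $Z_{\mathbf z}$ has genus at most $g$, then $Z$ has genus at most $(s+1)g$.*

**Lemma 7.** *Consider one call. Suppose each node $z$ has a point $v_z\in\Sigma$ such that $\min\{\|\theta-v_z\|,\|\theta+v_z\|\}<m$ for all $\theta\in Z_z$. Then $Z$ has genus at most $1$.*

*Proof of Theorem 5 (outline).* The Bayes risk of $\mathbf p(\theta)$ is at most one, so a reduction with a small factor locates $\theta$ approximately, up to sign. Apply Lemma 7 to its last call, Lemma 6 to the rest of its last round, and Lemma 6 to each earlier round. This bounds the genus of $\Sigma$ by $K$, a contradiction. ∎

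Lemma 6 adapts the Lusternik–Schnirelmann colouring argument, used for fibres of continuous maps by Karasev (2012). A related multiplicative loss of dimension appears in Balitskiy & Berdnikov (2022). Lemma 7 uses the absence of cycles in a hierarchy. It is the reason that the last factor of $K$ is $k_r$ rather than $k_r+1$.

**Corollary 8.** *The least number of calls with which reductions achieve factor $\ln^2n$ on all graphs with $n$ labels is $\Theta(\log n/\log\log n)$ in one round. With unrestricted rounds it is $\log_2(\ln n/\ln\ln n)+O(1)$.*

## 6. Lower Bound on Expanders

Theorem 5 leaves open whether about $\log\log n$ sequential calls could give a constant factor. In this section we show that they cannot.

There is an absolute constant $\mu\in(0,1)$ such that, for all large even $n$, some 3-regular graph on $n$ vertices has a random-walk matrix with all eigenvalues but the first in $[-\mu,\mu]$ (Friedman, 2008). We call such a graph an *expander*. Its diameter is $O(\log n)$.

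On an expander, a few linear statistics cannot tell the uniform distribution from one concentrated near a single label.

**Lemma 9.** *Let the label graph be an expander with $n$ sufficiently large, and let $\mathbf a:\mathcal Y\to\mathbb R^d$ be any map. For at least half of the labels $o$, there is $\mathbf p\in\Delta_n$ with*
$$\sum_yp_y\,\mathbf a(y)=\frac1n\sum_y\mathbf a(y)\qquad\text{and}\qquad L_{\mathbf p}(o)=O(\log(d\log n)).$$

The statistics agree exactly, with no assumption on the size or conditioning of $\mathbf a$. We need this because calls may use arbitrary real weights. Keeping a prediction optimal by fixing linear statistics is the idea behind the dimension lower bounds of Ramaswamy & Agarwal (2016). The resulting bound resembles the one for embedding expanders in low-dimensional normed spaces (Naor, 2017).

**Theorem 10.** *For all large $n$, there is an unweighted graph on $n$ labels on which, for every $k$, every reduction with $k$ calls has factor $\Omega(\log n/\log(k\log n))$, whatever its schedule.*

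Theorem 4 with the schedule $(k)$ gives a matching upper bound.

**Corollary 11.** *For large $n$ and $\ln^2n\le k\le n$, the best factor that reductions with $k$ calls achieve on all graphs with $n$ labels is $\Theta(\log n/\log k)$, with or without adaptivity.*

## 7. Conclusion

For deterministic black-box reductions from label graphs to hierarchies, we have found the optimal exponent of $n$ for every fixed schedule, and the optimal order of the factor for $\ln^2n\le k\le n$ calls. Adaptivity saves exponentially many calls on the way to a polylogarithmic factor, but a constant factor needs polynomially many calls either way. A logarithmic gap between Theorems 4 and 5 remains for fixed schedules. The corresponding trade-offs for restricted families of label graphs are a natural next question.

---

# Supplementary Material

## A. Additional Notation and Setup

Since $A$ is nonnegative, margins do not increase along downward paths, and $\sigma_u+\sigma_w\le0$ whenever $D(u)\cap D(w)=\emptyset$. Hence the root and the nodes of positive margin form a downward path. Also,
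$$L^Q_{\mathbf p}(P(u))-L^Q_{\mathbf p}(u)=\ell^H(u,P(u))\,\sigma_u(\mathbf p).$$
These facts give (1). The condition is necessary by comparison with the neighbours of $z$. When it holds, no step directed away from $z$ lowers the risk.

For $\eta>0$, call a node *$\eta$-valid* if it satisfies (1) with $\sigma_u\le\eta$ in place of $\sigma_u\le0$. A vector of answers is $\eta$-valid if all its entries are.

Valid answers can jump across a tree as $\mathbf p$ varies. The following lemma gives a continuous substitute.

**Lemma 12.** *Given $s$ calls and $\eta>0$, there are continuous functions $\lambda_{\mathbf z}:\Delta_n\to[0,1]$, indexed by answer vectors and summing to one, with the following properties. Call $\mathbf z$ active at $\mathbf p$ if $\lambda_{\mathbf z}(\mathbf p)>0$.*

*(a) Every vector active at $\mathbf p$ is $\eta$-valid for $\mathbf p$.*

*(b) Of two distinct vectors active at $\mathbf p$, one is obtained from the other by replacing between $1$ and $s$ entries by children of those entries.*

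*Proof.* Consider one call. Let $u_0,u_1,\dots,u_h$ be the path formed by the root and the nodes of positive margin at $\mathbf p$. Define the continuous function
$$b(\mathbf p)=\sum_{u\ne\mathrm{root}}\min\{1,\ \max\{\sigma_u(\mathbf p),0\}/\eta\}\ \in[0,h].$$
For $t\in[0,1)$, let $z(\mathbf p,t)=u_j$ with $j=\lfloor b(\mathbf p)+t\rfloor$.

This node is the root or has positive margin. Its only possible child of positive margin is $u_{j+1}$. If that margin were at least $\eta$, then so would be those of $u_1,\dots,u_j$, giving $b(\mathbf p)\ge j+1$, which is false. So $z(\mathbf p,t)$ is $\eta$-valid.

Use the same $t$ in all $s$ calls to obtain a vector $\mathbf z(\mathbf p,t)$. Let $\lambda_{\mathbf z}(\mathbf p)$ be the Lebesgue measure of $\{t:\mathbf z(\mathbf p,t)=\mathbf z\}$. We have shown (a). As $t$ increases, each entry changes at most once, and then to a child. This gives (b).

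For continuity, let $\mathbf p'\to\mathbf p$. Positive margins stay positive, so in each tree the path at $\mathbf p$ is eventually an initial segment of the path at $\mathbf p'$. For all but finitely many $t$, none of the $s$ numbers $b(\mathbf p)+t$ is an integer. For these $t$, eventually $\mathbf z(\mathbf p',t)=\mathbf z(\mathbf p,t)$. Dominated convergence finishes the proof. ∎

We use the lemma through the following consequence.

> (∗) Suppose $O_{\mathbf z}\supseteq Z_{\mathbf z}$ is open in $\Sigma$ for each $\mathbf z$. For small enough $\eta$, if $\theta\in Z$ and $\mathbf z$ is active at $\mathbf p(\theta)$, then $\theta\in O_{\mathbf z}$.

Indeed, the sets $\{\theta\in Z:\mathbf z\text{ is $\eta$-valid for }\mathbf p(\theta)\}$ are compact and decrease to $Z_{\mathbf z}$ as $\eta\downarrow0$. So they eventually lie in $O_{\mathbf z}$, and there are only finitely many $\mathbf z$.

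## B. Proofs

### B.1. Proof of Proposition 1

A one-point instance space shows that the inequality implies (2).

Conversely, assume (2) and fix one of the finitely many transcripts $\tau$. Divide $\Delta_n$ into finitely many polytopes on each of which both $L_{\mathbf p}(\Upsilon(\tau))-\rho L^*_{\mathbf p}$ and $\mathbf R_{\mathbf p}(\tau)$ are affine. The second function is nonnegative, and wherever it vanishes the first is at most zero. Hence, for large $\xi$, the first is at most $\xi$ times the second at every vertex, and therefore everywhere. Take the largest $\xi$ over all transcripts and integrate over $X$. ∎

### B.2. Proof of Proposition 2

Call a transcript $\tau$ of some initial rounds *realized* if the tie-breaking rule produces it for some $\mathbf q\in\Delta_n$. Suppose such a $\tau$ is also valid for $\mathbf p$, and let $0<t\le1$. In each call of $\tau$, the valid nodes for $(1-t)\mathbf p+t\mathbf q$ are exactly those valid for both $\mathbf p$ and $\mathbf q$. So the rule produces $\tau$ on this mixture too. Letting $t\to0$, we see that a complete realized transcript satisfies (2) for every $\mathbf p$ for which it is valid.

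Now let $\tau$ be realized by $\mathbf q$, and let $\mathbf z$ be an answer vector for the next round. Suppose the polytope $F$ of distributions for which $(\tau,\mathbf z)$ is valid is nonempty. Pick $\mathbf p_0$ in its relative interior. Along some sequence $t\to0$, the rule produces one and the same extension $(\tau,\mathbf z')$ on $(1-t)\mathbf p_0+t\mathbf q$. This extension is realized, and it is valid for $\mathbf p_0$.

The total risk of $\mathbf z'$ minus that of $\mathbf z$ is linear in $\mathbf p$, nonnegative on $F$, and zero at $\mathbf p_0$. It therefore vanishes on $F$, so $(\tau,\mathbf z')$ is valid throughout $F$.

The new reduction replaces $\mathbf z$ by $\mathbf z'$ after each round. Its modified transcript is always realized and valid, so it has factor $\rho$. ∎

### B.3. Proof of Lemma 3

Apply the Mendel–Naor theorem $K$ times, each time to the labels not yet covered. Repeat a set if the labels run out. Each application covers at least a fraction $n^{-\epsilon}$ of what remains, so at most $n(1-n^{-\epsilon})^K$ labels are left.

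For $\epsilon=n^{-1/K}/\ln n$, this number is less than $n(\epsilon\ln n)^K=1$. For $\epsilon=\ln K/(2\ln n)$ with $\ln^2n\le K\le n$, it is less than $ne^{-\sqrt K}\le1$. ∎

### B.4. Proof of Theorem 4

Fix $\mathbf p$ and a valid transcript. Let $o$ minimize $L_{\mathbf p}$, let $\beta=L^*_{\mathbf p}$, and let $B=\{y:\ell(y,o)\le2\beta\}$. By Markov's inequality, $B$ has probability strictly above $\frac12$. So it meets every set of probability at least $\frac12$.

**Selection rounds.** A valid binary answer has probability at least $\frac12$, so it is the new label of some $y\in B$. If the answer to call $i$ is *yes*, then $\ell(y,U_i)=\ell(y,U_i\cup U_{>i})$, and hence
$$\ell(o,U_i)\le\ell(o,U_i\cup U_{>i})+4\beta.$$
If it is *no*, the same bound holds with $U_{>i}$ on the left. Chain these bounds up to the first *yes*, or to the end if there is none. Round $j$ thus increases the distance from $o$ to the union of the list by at most $4k_j\beta$.

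That distance is initially zero. So some surviving set $C$ contains a point $c$ with $\ell(o,c)\le4(k-k_r)\beta$.

**Last round.** Put $t=(4(k-k_r)+2)\beta$. Every $y\in B$ has $\ell(y,c)\le t$. Therefore $\ell(y,C)\le t$ and $d_C(\pi(y),c)\le2\alpha t$, which gives $B\subseteq S:=S(c,2\alpha t)$. Any two points $y,y'$ of a set $S(c,s)$ satisfy
$$\ell(y,y')\le s+d_C(\pi(y),\pi(y'))+s\le3s,$$
so $S$ has diameter at most $6\alpha t$.

In each call of the last round, the labels sent into the subtree of a node are exactly the elements of that node. By (1), each answer has probability at least $\frac12$, and its children have probability at most $\frac12$. The answer to $Q_C$ therefore meets $S$. It cannot strictly contain $S$, because one of its children would then contain $B$. So it is contained in $S$.

The answer of smallest diameter thus has diameter at most $6\alpha t$, and it meets $B$. The returned label $v$ satisfies $\ell(o,v)\le2\beta+6\alpha t$. Hence $L_{\mathbf p}(v)\le3\beta+6\alpha t$, which is the claimed bound. ∎

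### B.5. Proof of Lemma 6

For each $\mathbf z$, let $F_{\mathbf z}:\Sigma\to\mathbb R^g$ be continuous, odd, and nonzero on $Z_{\mathbf z}$. Apply (∗) with $O_{\mathbf z}=\{F_{\mathbf z}\ne0\}$. Colour the answer vectors by
$$\chi(\mathbf z)=\sum_{i=1}^s\mathrm{lev}(z_i)\bmod(s+1).$$
By Lemma 12(b), vectors active at the same distribution have distinct colours. Define
$$F(\theta)=\Big(\sum_{\mathbf z:\ \chi(\mathbf z)=c}\lambda_{\mathbf z}(\mathbf p(\theta))\,F_{\mathbf z}(\theta)\Big)_{c=0,\dots,s}\in\mathbb R^{(s+1)g}.$$
This map is continuous, and it is odd because $\mathbf p(-\theta)=\mathbf p(\theta)$. For $\theta\in Z$, choose an active $\mathbf z$. The block of colour $\chi(\mathbf z)$ equals $\lambda_{\mathbf z}(\mathbf p(\theta))F_{\mathbf z}(\theta)$, which is nonzero by (∗). ∎

### B.6. Proof of Lemma 7

The hypothesis is unchanged when $v_z$ is replaced by $-v_z$. For $v,w\in\Sigma$ we have $\|v+w\|+\|v-w\|\ge2\|v\|=4m$. Working down from the root, we can therefore choose the signs so that
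$$\|v_z+v_{P(z)}\|\ge2m\quad\text{for every non-root }z.\tag{3}$$
Apply (∗) with $O_z=\{\theta:\min\{\|\theta-v_z\|,\|\theta+v_z\|\}<m\}$. Define the continuous odd function
$$F(\theta)=\sum_z\lambda_z(\mathbf p(\theta))\,\big(\|\theta+v_z\|-\|\theta-v_z\|\big).$$

Let $\theta\in Z$. Each active $z$ has a sign $s_z\in\{\pm1\}$ with $\|\theta-s_zv_z\|<m$. Then $\|\theta+s_zv_z\|>3m$, so the term of $z$ is nonzero and has sign $s_z$.

By Lemma 12(b), either one node is active, or exactly two are and they are some $z$ and its parent. In the second case, opposite signs would give $\|v_z+v_{P(z)}\|<2m$, contrary to (3). So $F(\theta)\ne0$. ∎

### B.7. Proof of Theorem 5

Every factor is at least one, so we may assume $n^{1/K}\ge30$. Let $m=\lfloor n^{1/K}/10\rfloor$. Then $m-1\ge n^{1/K}/30$.

The graph of Section 5 is connected and has at most $(K+1)(4m+1)^K\le(10m)^K\le n$ vertices. To reach exactly $n$ labels, attach leaves to one vertex. These leaves get probability zero, and predicting one is worse than predicting its neighbour. We may therefore assume that they are never predicted.

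Let $\delta(v,w)=\min\{\|v-w\|,\|v+w\|\}$. This is a pseudometric, and it is at most one across each edge. So $\ell(\pm v,\pm w)\ge\delta(v,w)$.

The rounding $V$ of $\theta$ equals $w$ with probability $\prod_i\max\{1-|\theta_i-w_i|,0\}$. It lies in $\Sigma$ and satisfies $\|V-\theta\|<1$. Its possible values are pairwise adjacent, so $L^*_{\mathbf p(\theta)}\le1$.

Suppose a reduction has factor $\rho\le m-1$. If a transcript valid for $\mathbf p(\theta)$ leads to the prediction $\pm v$, then
$$\delta(\theta,v)<1+\mathbf E\,\delta(V,v)\le1+L_{\mathbf p(\theta)}(\pm v)\le1+\rho\le m.\tag{4}$$

For a partial transcript $\tau$, let $Z^\tau$ be the compact symmetric set of all $\theta$ such that $\tau$ is valid for $\mathbf p(\theta)$. We bound its genus, working backwards through the calls.

1. If $\tau$ contains all answers but the last, then (4) and Lemma 7 show that $Z^\tau$ has genus at most $1$.
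2. If $\tau$ contains the first $r-1$ rounds, then $Z^\tau$ has genus at most $k_r$. For $k_r=1$ this is step 1. Otherwise, apply Lemma 6 to the first $k_r-1$ calls of round $r$.
3. For $j=r-1,\dots,1$, Lemma 6 shows that removing round $j$ from the transcript multiplies the bound by $k_j+1$.

The empty transcript has $Z^\tau=\Sigma$, so $\Sigma$ has genus at most $K$. This contradicts the Borsuk–Ulam theorem. Hence $\rho>m-1$. ∎

### B.8. Proof of Corollary 8

By Theorem 5, factor $\ln^2n$ requires $K=\Omega(\ln n/\ln\ln n)$. One round has $K=k$. Every schedule has $K\le2^{k-1}$, with equality for $(1,\dots,1)$. This gives both lower bounds.

For the upper bounds, use the schedule $(k)$ or $(1,\dots,1)$ with the least $k$ such that $K\ge2\ln n/\ln\ln n$. Then $n^{1/K}\le\sqrt{\ln n}$ and $k-k_r=O(\log\log n)$. By Theorem 4 the factor is $O((\log n)^{3/2}\log\log n)$, which is below $\ln^2n$ for large $n$. ∎

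### B.9. Proof of Lemma 9

A short random walk from $o$ matches the statistics approximately. We set aside a few labels whose probabilities can absorb the error.

Append the constant coordinate $1$ to $\mathbf a$, and let $d$ now denote the new dimension. Let $\Lambda$ be the diameter of the graph, so that $2<\Lambda=O(\log n)$. If $n<d\Lambda$, then $\Lambda=O(\log(d\Lambda))$ and the uniform distribution works for every $o$. Otherwise put $q=\lceil n/(d\Lambda)\rceil$, so that $qd\le2n/\Lambda<n$.

**Reserved labels.** Remove sets of labels $B_1,\dots,B_q$ in turn. Choose $B_i$ among the remaining labels so that its vectors form a basis of the span of all remaining vectors, with the largest possible volume. By Cramer's rule, every vector present at that time is a linear combination of those of $B_i$ with coefficients in $[-1,1]$. (This is a barycentric spanner in the sense of Awerbuch & Kleinberg, 2008.) Let $B=\bigcup_iB_i$. Then $|B|\le2n/\Lambda$.

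For $y\notin B$, write $\mathbf a(y)=\sum_{b\in B_q}f_b(y)\,\mathbf a(b)$ with $|f_b(y)|\le1$. Set $f_b=0$ on $B$.

**Approximate matching.** Let $M$ be the random-walk matrix. Let $t$ be the least positive integer with $2d\mu^t\le1/(d\Lambda)$, so that $t=O(\log(d\Lambda))$. Define
$$e_b(o)=\frac1n\sum_yf_b(y)-\sum_yM^t(o,y)f_b(y).$$
By the eigenvalue bound, the mean of $e_b(o)^2$ over $o$ is at most $\mu^{2t}$. So the mean of $\sum_b|e_b(o)|$ is at most $d\mu^t$. By Markov's inequality, at least half of the labels $o$ satisfy
$$\sum_{b\in B_q}|e_b(o)|\le2d\mu^t\le q/n.$$
Fix such an $o$. The error to be corrected is
$$\mathbf e=\sum_{y\notin B}\Big(\frac1n-M^t(o,y)\Big)\mathbf a(y)=\sum_{b\in B_q}e_b(o)\,\mathbf a(b).$$

**Exact matching.** For each $i\le q$, the labels of $B_q$ were present when $B_i$ was chosen. Expanding their vectors in that basis gives $\mathbf e=\sum_{y\in B_i}c_y\,\mathbf a(y)$ with $|c_y|\le q/n$. This defines $c_y$ for every $y\in B$. Put
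$$p_y=\begin{cases}M^t(o,y)&\text{if }y\notin B,\\[2pt] 1/n+c_y/q&\text{if }y\in B.\end{cases}$$
Then $\mathbf p\ge0$, and $p_y\le2/n$ on $B$.

Each of the $q$ bases contributes a correction $\mathbf e/q$, so $\sum_yp_y\mathbf a(y)=\frac1n\sum_y\mathbf a(y)$. The constant coordinate shows that $\mathbf p\in\Delta_n$. Outside $B$, the support of $\mathbf p$ lies within distance $t$ of $o$. Hence
$$L_{\mathbf p}(o)\le t+\frac2n\,|B|\,\Lambda\le t+4.$$
∎

### B.10. Proof of Theorem 10

Take an expander. For odd $n$, take one on $n-1$ vertices and attach a leaf, which can be ignored as in B.7. Fix a reduction with factor $\rho$ and a transcript $\tau$ valid for the uniform distribution. Let $v=\Upsilon(\tau)$.

Consider a call $(H,A)$ in $\tau$, with answer $z$. Give node $w$ the weight $\sum_yp_yA_{yw}$. Condition (1) says that each component of $H-z$ carries at most half of the total weight. This holds for the uniform distribution.

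Under that distribution, merge the components into groups as follows. While there are at least four groups, merge the two lightest. Their union still carries at most half of the total weight. We end with at most three groups.

For each group, its weight minus half the total weight is a linear function of $\mathbf p$. If $\mathbf p$ agrees with the uniform distribution on these functions, then $z$ is valid for $\mathbf p$. Collecting them over all calls gives a map $\mathbf a:\mathcal Y\to\mathbb R^{3k}$ such that $\tau$ is valid for every $\mathbf p$ supplied by Lemma 9.

In a 3-regular graph, fewer than $3n/8$ vertices lie within distance $\log_2n-3$ of $v$. So Lemma 9 applies to some $o$ with $\ell(o,v)>\log_2n-3$. For the corresponding $\mathbf p$, the triangle inequality and (2) give
$$\log_2n-3<L_{\mathbf p}(o)+L_{\mathbf p}(v)\le(1+\rho)\,L_{\mathbf p}(o)\le2\rho\cdot O(\log(k\log n)).$$
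Rearranging proves the theorem. ∎
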